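# Understanding When Multi-modal Contrastive Learning Is Robust to Every Spurious Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2024) proved that linear multi-modal contrastive learning (MMCL) resists spurious correlations in two data models, provided that captions are rich. We ask which captions make MMCL robust for *every* training distribution. With their Frobenius penalty, even complete captions do not suffice. With a spectral-norm constraint in its place, the deciding property is how *evenly* the captions mention different features. Equal mention rates, however small, remove all spurious reliance at the population optimum. For unequal rates we prove two sharp laws. First, the worst-case average alignment between words and their visual features is exactly the geometric mean of the rates divided by their arithmetic mean. Second, with $l$ features, rate ratio $\kappa$ and covariance condition number $K$, the worst-case error of the $k$-th worst zero-shot classifier is $\pi^{-2}\log\kappa\cdot\log\min\{l/k,\,1+\log K\}\pm O(\log\kappa)$, until it saturates. Below chance level, no learner can improve the leading term. In the two original data models, the constraint attains the Bayes accuracy and removes the dependence on the strength of the spurious feature.

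## 1 Introduction

A classifier trained on cows standing on grass may learn the grass. Models trained by MMCL, such as CLIP (Radford et al., 2021), are unusually robust to distribution shift, and Xue et al. (2024) gave a theoretical account of this. In their first data model, MMCL is robust because the core feature has high variance. In the second, it is robust because the core feature also occurs in many other classes. In both, robustness improves with richer captions.

These guarantees need the training distribution to be favorable, and we have little control over which objects occur together in web images. We have more control over the captions. It is therefore natural to ask: **is there a condition on the captions alone under which MMCL is robust, whatever the correlations among the features?**

We show that there is, once the encoders are bounded in spectral norm. The reason is a symmetry. A spurious correlation links grass pixels to the word 'cow', and it links cow pixels to the word 'grass'. If both features are mentioned at the same rate, the two links are equally strong. The constrained model keeps only the orthogonal polar factor of the cross-covariance, in which equal links cancel.

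Real captions are uneven, so the main task is to determine how much of this cancellation survives. We obtain three results.

1. For a *typical word*, we find the exact worst case over training distributions, for every vector of mention rates (Theorem 4.2).
2. For the *worst words*, we find the worst-case error at every rank, with its sharp constant and a matching lower bound for all learners (Theorems 4.3 and 4.4). Driving even one word to chance requires a condition number that is doubly exponential in $1/\log\kappa$.
3. We give a finite-sample guarantee, which is where overall *richness* enters. We also improve the guarantees of Xue et al. in both of their data models (Section 5).

## 2 Related Works

**Robustness of MMCL.** Nakada et al. (2023) related linear MMCL to the SVD of the cross-covariance. Xue et al. (2024) built on this to study distribution shift, and we use their loss, dictionaries and prompts. Wang et al. (2024) showed that CLIP can still rely on spurious features. Cai et al. (2025) showed that variables which captions systematically omit or perturb are dropped from the representation. In our setting every feature must be kept, since a feature that is spurious for one prompt is the target of another.

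**Spectral methods.** The estimator we study is classical. It is the orthogonal Procrustes solution (Schönemann, 1966), and orthogonal maps have been used to align word embeddings (Smith et al., 2017) and contrastive models (Gupta et al., 2026). Vasudeva et al. (2025) found empirically that the Muon optimizer, which orthogonalizes gradients, helps under spurious correlations. Their theory covers class imbalance with jointly diagonalizable moment matrices. In our problem the commuting case has zero error, and all the difficulty lies in the non-commuting case.

**Perturbation of polar factors.** Li (1997) proved that a multiplicative perturbation moves the polar factor by an amount that, in Frobenius norm, is bounded independently of the matrix. This is the closest mathematical antecedent. It controls an average error, but its bound for a single word grows like $\sqrt l$.

The Schur multiplier in our proofs was studied by Davies (1988). Its $\log l$ growth is that of triangular truncation, whose sharp constant is in Mathias (1993). A double logarithm of the same origin appears in Aleksandrov and Peller (2011). Our determinant estimate adapts the method of Gohberg and Krein (1970), and one construction uses the geometric mean decomposition (Jiang et al., 2005). Our contributions are the exact average law, the sharp word-by-word law for finite perturbations, and their optimality among learners.

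## 3 A Framework for Distribution-Free Robustness

We write $\|\cdot\|$ for the spectral norm. An invertible matrix $C$ factors uniquely as $UH$ with $U$ orthogonal and $H\succ0$, and we put $\operatorname{pol}(C)=U$. The symbol $\pi$ always denotes the circle constant.

### 3.1 Modeling Multimodal Data

**Definition 3.1.** A feature vector $z\in\mathbb R^l$ has an arbitrary training distribution with covariance $\Sigma\succ0$. Its image and caption are
$$x_I=D_Iz+\xi_I,\qquad x_T=D_T\,\mu_T(z)+\xi_T .$$
The dictionaries $D_I\in\mathbb R^{d_I\times l}$ and $D_T\in\mathbb R^{d_T\times l}$ have orthonormal columns. The noises have arbitrary covariances and are independent of each other and of $(z,\mu_T(z))$. The caption features satisfy
$$\mathbb E[\mu_T(z)\mid z]=\Pi z,\qquad \Pi=\operatorname{diag}(r_1,\dots,r_l),\qquad r_j\in(0,1].$$

The main example is feature masking. There, the caption mentions feature $j$ with probability $r_j$, independently of $z$, and sets it to zero otherwise. We call $r_j$ the *mention rate*, and define
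$$\kappa=\frac{\max_jr_j}{\min_jr_j},\qquad K=\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)} .$$
Thus $\kappa$ measures the unevenness of the captions, and $K$ is large when some features are strongly correlated.

The cross-covariance of images and captions is $S=D_ICD_T^\top$, where $C=\operatorname{Cov}(z,\mu_T(z))=\Sigma\Pi$.

### 3.2 Two Ways to Regularize MMCL

The encoders are $W_I\in\mathbb R^{p\times d_I}$ and $W_T\in\mathbb R^{p\times d_T}$, with $l\le p\le\min(d_I,d_T)$. They assign the similarity $x_I^\top Ax_T$, where $A=W_I^\top W_T$. The population linearized contrastive loss is $-\langle S,A\rangle$.

**Frobenius MMCL** adds the penalty $\frac\rho2\|A\|_F^2$, as in Xue et al. Its solution is $A=S/\rho$.

**Spectral MMCL** instead imposes $\|W_I\|\le1$ and $\|W_T\|\le1$.

**Lemma 3.2.** *If $S=D_ICD_T^\top$ with $C$ invertible, every solution of spectral MMCL satisfies $AD_T=D_I\operatorname{pol}(C)$.*

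### 3.3 Robustness Evaluation

Each word defines a zero-shot task. In the true distribution the features are independent, $z\sim\mathcal N(0,I)$, and the label of task $j$ is $\operatorname{sign}(z_j)$. The class-mean prompts are then proportional to $\pm D_Te_j$. On the clean image $D_Iz$, the model predicts $\operatorname{sign}(z^\top w_j)$, where $w_j=D_I^\top AD_Te_j$. Its error is
$$\mathrm{Err}_j=\angle(w_j,e_j)/\pi ,$$
which we take to be $1/2$ if $w_j=0$. We write $\mathrm{Err}_{(k)}$ for the $k$-th largest error.

The Gaussian test distribution is only a convenience. For spectral MMCL, $w_j$ is a unit vector. Under any test distribution with $\mathbb Ezz^\top\preceq I$, its score is therefore within $\pi\,\mathrm{Err}_j$ of the core feature $z_j$ in $L^2$.

**Competing learners.** In our lower bounds, a *learner* is any deterministic procedure that receives the joint law of $(x_I,x_T)$ and a prompt, and returns a linear classifier. These bounds use the freedom in Definition 3.1 to choose the noise and the caption mechanism. If one insists on masking and isotropic noise, they hold for all learners that use only $S$. This includes the linearized loss with any fixed regularizer.

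## 4 Robustness via Even Captions

### 4.1 Equal Mention Rates

**Theorem 4.1.** *If all mention rates are equal, spectral MMCL has $\mathrm{Err}_j=0$ for every word and every training distribution. In contrast, for $\Sigma=I+\mathbf 1\mathbf 1^\top$ and any mention rates, Frobenius MMCL has $\mathrm{Err}_j=\frac1\pi\arccos\frac{2}{\sqrt{l+3}}$ for every word.*

Indeed, $\operatorname{pol}(r\Sigma)=I$, whereas the Frobenius solution has $w_j\propto\Sigma e_j$. So pairwise correlations of $1/2$ drive Frobenius MMCL to chance as $l$ grows, even with complete captions.

Two features already show what happens with unequal rates. In that case $\operatorname{pol}(\Sigma\Pi)$ is a rotation by an angle $\theta$ with
$$|\tan\theta|=\frac{|\Sigma_{12}|\,|r_1-r_2|}{r_1\Sigma_{11}+r_2\Sigma_{22}}\le\frac{|r_1-r_2|}{2\sqrt{r_1r_2}} .$$
The error stays bounded even as cow and grass become perfectly correlated. With many features, however, many correlations can act on one word together. We now determine how much harm they can do.

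### 4.2 The Typical Word

Zero-shot predictions do not depend on the scale of $A$, so we normalize $\|A\|\le1$. Draw a word with probability proportional to its mention rate. Its expected similarity to its own visual feature is
$$\mathrm{Align}(A)=\frac{\sum_jr_j\,(D_Ie_j)^\top A\,(D_Te_j)}{\sum_jr_j}.$$
For spectral MMCL, this is the weighted mean of $\cos(\pi\,\mathrm{Err}_j)$.

**Theorem 4.2.** *For every vector of mention rates, spectral MMCL satisfies*
$$\inf_{\Sigma\succ0}\mathrm{Align}=\frac{(r_1\cdots r_l)^{1/l}}{(r_1+\dots+r_l)/l}.$$
*Moreover, fix any $\Sigma$ and $\Pi$, and any learner that returns a matrix $A$ with $\|A\|\le1$. There is an instance with these $\Sigma$ and $\Pi$ on which its alignment is at most that of spectral MMCL.*

For example, suppose half of the features are mentioned twice as often as the rest. Then the alignment exceeds $0.94$ for every training distribution in every dimension.

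The theorem also gives the converse of Theorem 4.1: the error vanishes for all $\Sigma$ only if the rates are equal. Hence *deleting* words to equalize the rates strictly improves worst-case robustness. The proof is in Appendix B.

### 4.3 The Worst Words

A good average does not protect a particular prompt. The next theorem bounds the error at every rank.

**Theorem 4.3.** *Let $1\le k\le l$ and $N=\min\{l/k,\ 1+\log K\}$. Spectral MMCL satisfies*
$$\mathrm{Err}_{(k)}\le\frac{\log\kappa}{\pi^2}\,(\log N+4).$$

For $\kappa>1$ this has two consequences.

- For every training distribution, the fraction of words with error at least $\varepsilon$ is at most $\exp(4-\pi^2\varepsilon/\log\kappa)$.
- A word can reach chance level only if both $l$ and $1+\log K$ are at least $\exp\big(\frac{\pi^2}{2\log\kappa}-4\big)$.

Both logarithms and the constant $1/\pi^2$ are necessary.

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let $1\le k\le l$ and $\kappa,K\ge1$, and define $N$ as above. Among instances with rate ratio at most $\kappa$ and condition number at most $K$:*

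*(a) there is one on which spectral MMCL has*
$$\mathrm{Err}_{(k)}\ge\min\Big\{1,\ \frac{\log\kappa\,\log N}{\pi^2}\Big\}-c\log\kappa ;$$

*(b) for every learner, there is one on which it has*
$$\mathrm{Err}_{(k)}\ge\min\Big\{\frac12,\ \frac{\log\kappa\,\log N}{\pi^2}\Big\}-c\log\kappa .$$

Thus exactly even and nearly even captions behave differently. When $\kappa=1$, every word is always learned exactly. When $\kappa$ is slightly above $1$, a large enough set of correlated features can turn some word's classifier almost into its opposite. By Theorem 4.3, this can happen only to an exponentially small fraction of the words. The proofs are in Appendix C.

## 5 Understanding the Role of Rich Captions

**Richness affects the sample size.** Multiplying all rates by a constant does not change $\operatorname{pol}(\Sigma\Pi)$, but it does change how well this matrix can be estimated.

On $n$ independent pairs, the linearized loss is $-\langle\hat S,A\rangle$, where $\hat S$ is the unbiased sample cross-covariance. Spectral MMCL is solved by $\hat A=\sum_{i\le p}\hat u_i\hat v_i^\top$, formed from the top singular vectors of $\hat S$.

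**Theorem 5.1.** *Suppose $S=D_ICD_T^\top$ with $C$ invertible, and $\mathbb E\|x_I\|^4,\mathbb E\|x_T\|^4\le M^4$. With probability at least $1-\eta$,*
$$\|\hat AD_T-D_I\operatorname{pol}(C)\|\le\frac{9M^2}{\sigma_{\min}(C)\sqrt{n\eta}} .$$

Under Definition 3.1, $\sigma_{\min}(C)\ge\lambda_{\min}(\Sigma)\min_jr_j$. So for a fixed level of evenness, more data compensates for sparse captions.

We now return to the two models of Xue et al. Their masks depend on the class and fall outside Definition 3.1, but Lemma 3.2 and Theorem 5.1 still apply.

**Data Model 1.** The label $y$ is uniform on $\{\pm1\}$. The attribute $a\in\{\pm1\}$ agrees with $y$ with probability $p_{\rm spu}$ in training, and is uniform and independent of $y$ in the true distribution. The features are
$$z=(y+\sigma_{\rm core}g_1,\ a+\sigma_{\rm spu}g_2),$$
with independent standard Gaussians $g_1,g_2$. The caption always contains $(y,a)$, and includes the two Gaussian terms with probabilities $r_{\rm core}$ and $r_{\rm spu}$. Each modality has noise $\mathcal N(0,\sigma_\xi^2I/d)$, where $d$ is its dimension.

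**Theorem 5.2.** *Suppose $1\le\sigma_{\rm core}=O(1)$, $\sigma_{\rm spu}=O(1)$, $\sigma_\xi=O(\log n)$ and $d_I=\Omega(n)$. If $r_{\rm core}=\omega(\log^2n/\sqrt n)$, then with probability $1-o(1)$, spectral MMCL has accuracy $\Phi(1/\sigma_{\rm core})\pm o(1)$ on each group $(y,a)$. This is the Bayes accuracy on the true distribution.*

Here $\Phi$ is the standard normal CDF, and the hypotheses cover Assumption 4.2 of Xue et al. At $\sigma_{\rm core}=1$, their guarantee with complete captions is $81\%$ overall and $69\%$ when $a\ne y$. Theorem 5.2 gives $84\%$ for both, with a vanishing fraction of detailed captions.

**Data Model 2.** There are $2m$ equally likely classes $(k,c)\in[m]\times\{\pm1\}$. In class $(k,c)$, the core feature is $z_k=c$. The spurious feature $z_{k+m}$ equals $c\alpha$ in training and is uniform on $\{\pm\alpha\}$ in the true distribution. Every other pair $(z_j,z_{j+m})$ is independently uniform on $\{\pm\beta\}\times\{\pm\alpha\beta\}$. The caption always mentions $z_k$, and mentions each other feature with probability $r$. There is no noise, and the prompts are $cD_Te_k$.

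**Theorem 5.3.** *Let $m\ge2$ and $0<\beta<1$. For every $\alpha>0$, spectral MMCL has $100\%$ accuracy on the true distribution whenever*
$$r\ge\frac{1+\beta}{2+(1-\beta)\beta^2(m-1)} .$$

This threshold is always below $1$ and does not involve $\alpha$. The threshold in Theorem 5.4 of Xue et al. grows like $\alpha^2$. For their example $\alpha=10$, $\beta=1/3$, their condition requires $m>1792$ even with complete captions. Here $m=2$ and $r=9/14$ suffice. The proofs for this section are in Appendix D.

## 6 Conclusion

Under a spectral-norm constraint, the worst-case robustness of linear MMCL is governed by how evenly the captions mention features. We determined this dependence exactly for a typical word, and up to an additive $O(\log\kappa)$ for the worst words. In both cases we proved a matching bound for other learners.

The analysis uses the linear encoders, linearized loss and orthonormal dictionaries of Xue et al. The general laws also assume that mention rates do not depend on image content. We have not run experiments, and whether evening out captions helps deep CLIP models remains open.

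## References

- A. Aleksandrov and V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 2011.
- Y. Cai, Y. Liu, E. Gao, T. Jiang, Z. Zhang, A. van den Hengel and J. Q. Shi. On the value of cross-modal misalignment in multimodal representation learning. arXiv:2504.10143, 2025.
- E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.
- I. Gohberg and M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- S. Gupta, S. Kansal, S. Jegelka, P. Isola and V. Garg. Canonicalizing multimodal contrastive representation learning. arXiv:2602.17584, 2026.
- Y. Jiang, W. Hager and J. Li. The geometric mean decomposition. *Linear Algebra Appl.*, 2005.
- R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.
- R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
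- R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS*, 2023.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- P. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 1966.
- S. Smith, D. Turban, S. Hamblin and N. Hammerla. Offline bilingual word vectors, orthogonal transformations and the inverted softmax. *ICLR*, 2017.
- B. Vasudeva, P. Deora, Y. Zhao, V. Sharan and C. Thrampoulidis. How Muon's spectral design benefits generalization: a study on imbalanced data. arXiv:2510.22980, 2025.
- Q. Wang et al. A sober look at the robustness of CLIPs to spurious features. *NeurIPS*, 2024.
- Y. Xue, S. Joshi, D. Nguyen and B. Mirzasoleiman. Understanding the robustness of multi-modal contrastive learning to distribution shift. *ICLR*, 2024. arXiv:2310.04971.

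## Appendix A: Preliminaries

### A.1 Minimizer of the Spectral MMCL Loss

*Proof of Lemma 3.2.* Let $S=\sum_{i\le l}\sigma_iu_iv_i^\top$ be an SVD, with all $\sigma_i>0$. Every feasible $A$ has $\|A\|\le1$, so
$$\langle S,A\rangle=\sum_i\sigma_i\,u_i^\top Av_i\le\sum_i\sigma_i .$$
Equality holds exactly when $Av_i=u_i$ for all $i\le l$, which is feasible because $p\ge l$. The $v_i$ span the range of $D_T$, and $\sum_iu_iv_i^\top=D_I\operatorname{pol}(C)D_T^\top$. ∎

We use two elementary facts. If $B\succ0$ and $U$ is orthogonal, then $\operatorname{pol}(BU)=U$. If $C$ is $2\times2$ with positive determinant and positive trace, then $\operatorname{pol}(C)$ is the rotation with first column $(\cos\theta,\sin\theta)$, where $|\theta|<\pi/2$ and
$$\tan\theta=\frac{C_{21}-C_{12}}{C_{11}+C_{22}}. \tag{1}$$
Indeed, this rotation $U$ makes $U^\top C$ symmetric with positive trace and determinant.

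### A.2 Motion of the Polar Factor

Let $H\succ0$ have eigenvalues $h_a$. Define a linear map $T_H$ by the following formula in an orthonormal eigenbasis of $H$:
$$T_H(E)_{ab}=\frac{h_a-h_b}{h_a+h_b}\,E_{ab}.$$
It sends Hermitian matrices to skew-Hermitian ones and does not increase the Frobenius norm. It also satisfies $\operatorname{tr}(X\,T_H(E))=-\operatorname{tr}(T_H(X)\,E)$.

**Lemma A.1.** *Let $C_t=U_tH_t$ be the polar decomposition of a smooth path of invertible matrices with $\dot C_t=C_tX_t$. Then $\dot U_t=U_t\Omega_t$ with $\|\Omega_t\|_F\le\sqrt2\,\|X_t\|_F$. If $X_t$ is symmetric, then $\Omega_t=T_{H_t}(X_t)$.*

*Proof.* The polar factors are smooth on invertible matrices, and $\Omega=U^\top\dot U$ is skew-symmetric. Differentiating $C=UH$ gives $HX=\Omega H+\dot H$. Subtracting the transpose gives $\Omega H+H\Omega=HX-X^\top H$. In an eigenbasis of $H$,
$$\Omega_{ab}=\frac{h_aX_{ab}-h_bX_{ba}}{h_a+h_b}.$$
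Hence $\Omega_{ab}^2\le X_{ab}^2+X_{ba}^2$, and both claims follow. ∎

The next statement is a version of the bound of Li (1997).

**Corollary A.2.** *If $B$ is invertible and $P,P'\succeq\lambda I$ with $\lambda>0$, then*
$$\|\operatorname{pol}(BP)-\operatorname{pol}(BP')\|_F\le\sqrt2\,\|P-P'\|_F/\lambda .$$

*Proof.* Apply Lemma A.1 to $BP_t$, where $P_t=(1-t)P+tP'$. Here $X_t=P_t^{-1}(P'-P)$. ∎

### A.3 Indistinguishable Instances

**Lemma A.3.** *Any finitely many tuples $(D_I,D_T,\Sigma,\Pi)$ with the same $S$ can be completed to instances of Definition 3.1 with the same law of $(x_I,x_T)$.*

*Proof.* Take $z\sim\mathcal N(0,\Sigma)$ and $\mu_T(z)=\Pi z$. For a large common $\gamma$, take centered Gaussian noises with covariances $\gamma I-D_I\Sigma D_I^\top$ and $\gamma I-D_T\Pi\Sigma\Pi D_T^\top$. Then $(x_I,x_T)$ is centered Gaussian, with marginal covariances $\gamma I$ and cross-covariance $S$. ∎

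Our lower bounds are written with $d_I=d_T=l$. Appending zero rows to the dictionaries gives larger dimensions.

## Appendix B: Analysis for the Typical Word

We prove Theorem 4.2. Write $\Sigma\Pi=UH$ and $G=(\det\Pi)^{1/l}$. By Lemma 3.2, spectral MMCL has $\mathrm{Align}=\operatorname{tr}(U\Pi)/\operatorname{tr}\Pi$.

**Lower bound.** Transposing gives $\Pi\Sigma=HU^\top$, so
$$U\Pi=(UHU^\top)\,\Sigma^{-1}.$$
A product of two positive definite matrices has positive eigenvalues. Here their product is $|\det(U\Pi)|=G^l$. The AM–GM inequality gives $\operatorname{tr}(U\Pi)\ge lG$.

**Sharpness.** We first recall why any invertible $l\times l$ matrix $B$ can be written as $O_1RO_2^\top$, with $O_1,O_2$ orthogonal and $R$ upper triangular with constant diagonal $g=|\det B|^{1/l}$. Since $g$ lies between the extreme singular values, some unit vector $v$ has $\|Bv\|=g$. In orthonormal bases starting with $v$ and $Bv/g$, the matrix is block upper triangular with corner entry $g$. The remaining block has absolute determinant $g^{l-1}$, so induction applies.

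Apply this to $B=\Pi$ and put $U_0=O_2O_1^\top$. Then $R_0:=U_0\Pi=O_2RO_2^\top$ has trace $lG$. Perturbing the diagonal of $R$ gives real matrices $R_t\to R_0$ with distinct positive eigenvalues.

Diagonalize $R_t=B_t\Lambda_tB_t^{-1}$ and put $\Sigma_t=B_tB_t^\top$. Let $R_t=U_tP_t$ be the polar decomposition. Then
$$\Sigma_tP_tU_t^\top=\Sigma_tR_t^\top=B_t\Lambda_tB_t^\top\succ0 ,$$
so $\operatorname{pol}(\Sigma_tP_t)=U_t$.

As $t\to0$, we have $U_t\to U_0$ and $P_t\to\Pi$. The bound in Corollary A.2 does not depend on $\Sigma_t$, so $\operatorname{pol}(\Sigma_t\Pi)\to U_0$. The alignment therefore tends to $lG/\operatorname{tr}\Pi$.

**Optimality.** Let $\Sigma\Pi=L\Lambda V^\top$ be an SVD, so that $U=LV^\top$. For each diagonal sign matrix $J$, take $D_I=JL^\top$ and $D_T=JV^\top$. All these choices give $S=\Lambda$. By Lemma A.3, we may arrange that the learner returns the same $A$ for all of them.

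Its alignment is $\langle A,JFJ\rangle/\operatorname{tr}\Pi$, where
$$F=L^\top\Pi V=(L^\top\Sigma^{-1}L)\,\Lambda .$$
The last expression shows that $F$ has a positive diagonal. The average of $\langle A,JFJ\rangle$ over $J$ is therefore
$$\sum_iA_{ii}F_{ii}\le\operatorname{tr}F=\operatorname{tr}(U\Pi).$$
Some $J$ achieves at most the average. ∎

## Appendix C: Analysis for the Worst Words

### C.1 Two Bounds on the Multiplier

Let $s_1\ge s_2\ge\cdots$ denote singular values, and write $\mathrm i=\sqrt{-1}$.

**Lemma C.1.** *If $H\succ0$ has condition number at most $e^L$, with $L>0$, then*
$$\|T_H(E)\|\le\frac2\pi\Big(1+\log\big(1+\tfrac{2L}\pi\big)\Big)\|E\| .$$

*Proof.* Shift $\log H$ by a multiple of $I$ to obtain $B$ with $\|B\|\le L/2$. Put $F(t)=e^{\mathrm itB}Ee^{-\mathrm itB}$. We have $\frac{h_a-h_b}{h_a+h_b}=\tanh\frac x2$ for $x=\log(h_a/h_b)$. The classical integral $\tanh\frac x2=\int_0^\infty\frac{2\sin(tx)}{\sinh(\pi t)}dt$ then gives
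$$T_H(E)=\int_0^\infty\frac{2}{\sinh\pi t}\cdot\frac{F(t)-F(-t)}{2\mathrm i}\,dt .$$
Since $\|F(t)\|=\|E\|$ and $\|F'(t)\|\le L\|E\|$, the second factor has norm at most $\min(1,tL)\|E\|$. Finally,
$$\int_0^{1/L}\frac{2tL}{\sinh\pi t}\,dt\le\frac2\pi,\qquad \int_{1/L}^\infty\frac{2\,dt}{\sinh\pi t}=\frac2\pi\log\coth\frac{\pi}{2L},$$
and $\coth x\le1+1/x$. ∎

**Lemma C.2.** *For every $H\succ0$, every symmetric $E$ and every $1\le i\le l$,*
$$s_i(T_H(E))\le\frac2\pi\Big(\log\frac li+2.6\Big)\|E\| .$$

*Proof.* We first bound the nuclear norm $\|Z\|_*$ of $Z=T_H(X)$, where $X$ is a complex orthogonal projection of rank $k\ge1$.

The entrywise formula gives
$$X+Z=HY,\qquad Y=2\int_0^\infty e^{-uH}Xe^{-uH}\,du\succeq0 .$$
So $X+Z$ has nonnegative eigenvalues, and they sum to $k$. By AM–GM, for $t>0$,
$$\det(I+tZ+tX)\le(1+tk/l)^l .$$

For $u\in[0,1]$, the matrix $M_u=I+tZ+utX$ has positive definite Hermitian part, and hence so does its inverse. Therefore
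$$\frac d{du}\log|\det M_u|=t\operatorname{Re}\operatorname{tr}(M_u^{-1}X)\ge0 .$$
Since $Z$ is skew-Hermitian, comparing $u=0$ with $u=1$ gives
$$g(t):=\tfrac12\sum_j\log\big(1+t^2s_j(Z)^2\big)=\log|\det M_0|\le l\log(1+tk/l).$$
We also have $g(t)\le t^2\|Z\|_F^2/2\le t^2k/2$.

Now use $\int_0^\infty t^{-2}\log(1+t^2s^2)\,dt=\pi s$ and split the integral at $t=1$:
$$\frac\pi2\|Z\|_*=\int_0^\infty\frac{g(t)}{t^2}\,dt\le\frac k2+l\log\Big(1+\frac kl\Big)+k\log\Big(1+\frac lk\Big)\le\varphi(k),$$
where $\varphi(k)=k\big(\tfrac32+\log(1+l/k)\big)$. With $\varphi(0)=0$, this function is concave on $[0,\infty)$.

The matrix $\mathrm iT_H(E)$ is Hermitian. The sum of its $i$ largest singular values equals $\operatorname{tr}\big((X_+-X_-)\,\mathrm iT_H(E)\big)$, for orthogonal projections $X_\pm$ whose ranks $k_\pm$ sum to $i$. Moving $T_H$ onto the projections gives
$$i\,s_i(T_H(E))\le\frac2\pi\big(\varphi(k_+)+\varphi(k_-)\big)\|E\|\le\frac2\pi\cdot2\varphi(i/2)\,\|E\| .$$
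It remains to note that $2\varphi(i/2)/i=\frac32+\log(1+2l/i)\le\log(l/i)+\frac32+\log3$, and $\frac32+\log 3<2.6$. ∎

### C.2 Proof of Theorem 4.3

The case $\kappa=1$ is Theorem 4.1. If $\log\kappa\ge\pi^2/4$, the claimed bound is at least $1$. So assume $0<\log\kappa<\pi^2/4$.

Shift $\log\Pi$ by a multiple of $I$ to obtain $E$ with $\|E\|=\frac12\log\kappa$. Consider the path $\Sigma e^{tE}=U_tH_t$ for $t\in[0,1]$. It has $U_0=I$ and $U_1=\operatorname{pol}(\Sigma\Pi)$. The curve $U_te_j$ joins $e_j$ to $w_j$ on the unit sphere. By Lemma A.1,
$$\theta_j:=\pi\,\mathrm{Err}_j\le\int_0^1\|T_{H_t}(E)\,e_j\|\,dt . \tag{2}$$

**Dependence on $K$.** The condition number of $H_t$ is at most $K\kappa$. Moreover,
$$1+\tfrac2\pi\log(K\kappa)\le1+\tfrac\pi2+\log K\le e\,(1+\log K).$$
Lemma C.1 and (2) give, for every $j$,
$$\theta_j\le\frac{\log\kappa}\pi\big(2+\log(1+\log K)\big).$$

**Dependence on $l/k$.** Let $\mathcal J$ index the $k$ largest angles. Any matrix $\Omega$ satisfies $\sum_{j\in\mathcal J}\|\Omega e_j\|^2\le\sum_{i\le k}s_i(\Omega)^2$. Put $b=\log(l/k)+2.6$. Minkowski's inequality in (2), followed by Lemma C.2, gives
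$$\theta_{(k)}\le\Big(\frac1k\sum_{j\in\mathcal J}\theta_j^2\Big)^{1/2}\le\frac{\log\kappa}\pi\Big(\frac1k\sum_{i\le k}\big(b+\log\tfrac ki\big)^2\Big)^{1/2}.$$
The last average is at most
$$\int_0^1\big(b+\log\tfrac1u\big)^2du=b^2+2b+2\le(b+1.4)^2 .$$
Hence $\theta_{(k)}\le\frac{\log\kappa}\pi(\log(l/k)+4)$. Taking the smaller of the two bounds and dividing by $\pi$ proves the theorem. ∎

### C.3 Proof of Theorem 4.4

All implied constants below are absolute. Taking $c\ge1$ makes the claim trivial unless $0<\log\kappa<1$ and $N\ge3$, so assume both. In particular, $\kappa\le\sqrt K$. Put
$$\delta=\tfrac12\log\kappa,\qquad q=\lfloor N\rfloor,\qquad H=\operatorname{diag}\big(e^{a/2}\big)_{a=0}^{q-1}.$$
The spectrum of $H$ lies in $[1,\sqrt K]$.

**Step 1: a small symmetric matrix that generates a large rotation.** Let $E_0$ be the $q\times q$ Toeplitz matrix with symbol $\delta\operatorname{sign}(\cos t)$. Then $\|E_0\|\le\delta$. Its diagonal is zero, and its other entries are
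$$(E_0)_{ab}=\frac{2\delta}\pi\,\frac{\sin((a-b)\pi/2)}{a-b}.$$
Testing $T_H(E_0)$ on the unit vector $\zeta_a=\mathrm i^a/\sqrt q$ gives
$$\|T_H(E_0)\|\ge|\zeta^*T_H(E_0)\zeta|=\frac{4\delta}\pi\sum_{\substack{1\le j<q\\ j\text{ odd}}}\Big(1-\frac jq\Big)\frac{\tanh(j/4)}j\ge\frac{\log\kappa}\pi\log N-O(\delta).$$

Let $\tau=\min\{\pi,\|T_H(E_0)\|\}$ for part (a), and $\tau=\min\{\pi/2,\|T_H(E_0)\|\}$ for part (b). Scale $E_0$ down to a matrix $E$ for which $\Omega=T_H(E)$ has norm $\tau$. Since $\Omega$ is real and skew-symmetric, there are orthonormal real vectors $v,v'$ with
$$e^{\pm\Omega}v=\cos\tau\;v\pm\sin\tau\;v' .$$

**Step 2: realizing the rotation as a polar factor.** Put $X=E+\Omega$. Then $X=HY$, where $Y_{ab}=2E_{ab}/(h_a+h_b)$ is symmetric. Take polar decompositions $e^{\pm X}=O_\pm Q_\pm$. We have
$$HQ_\pm O_\pm^\top=He^{\pm YH}=H^{1/2}\exp\big(\pm H^{1/2}YH^{1/2}\big)H^{1/2}\succ0 ,$$
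so $\operatorname{pol}(HQ_\pm)=O_\pm$.

The symmetric part of $X$ has norm at most $\delta$, so $\|e^{tX}\|\le e^{|t|\delta}$ for all real $t$. Hence $Q_\pm$ has spectrum in $[e^{-\delta},e^\delta]$, and $\|e^{\pm X}-O_\pm\|\le e^\delta-1$. Duhamel's formula,
$$e^{\pm X}-e^{\pm\Omega}=\pm\int_0^1e^{\pm(1-t)\Omega}\,E\,e^{\pm tX}\,dt,$$
gives $\|e^{\pm X}-e^{\pm\Omega}\|\le e^\delta-1$. Therefore $\|O_\pm-e^{\pm\Omega}\|=O(\delta)$.

**Step 3: making $v$ a word.** Words are eigenvectors of the rate matrix, so we need $v$ to be an eigenvector. Define
$$Q'_\pm=vv^\top+(I-vv^\top)\,Q_\pm\,(I-vv^\top).$$
Both matrices have eigenvector $v$ and spectrum in $[e^{-\delta},e^\delta]$. The difference $Q'_\pm-Q_\pm$ has rank at most two and norm $O(\delta)$, so its Frobenius norm is $O(\delta)$. By Corollary A.2,
$$\operatorname{pol}(HQ'_\pm)\,v=\cos\tau\;v\pm\sin\tau\;v'+O(\delta). \tag{3}$$

**Step 4: the instances.** Since $kq\le l$, for each $\epsilon\in\{\pm\}^k$ we can form the $l\times l$ block matrices
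$$S=\operatorname{diag}(H,\dots,H,I),\qquad P_\epsilon=e^{-\delta}\operatorname{diag}(Q'_{\epsilon_1},\dots,Q'_{\epsilon_k},I)^{-1}.$$
Diagonalize $P_\epsilon=D_T\Pi D_T^\top$ so that the first $k$ columns of $D_T$ are the copies $v_1,\dots,v_k$ of $v$ in the $k$ blocks. Take the polar decomposition $SP_\epsilon^{-1}=V_\epsilon G_\epsilon$, and set
$$D_I=V_\epsilon D_T,\qquad \Sigma=D_T^\top G_\epsilon D_T .$$
Then $D_I\Sigma\Pi D_T^\top=S$ for every $\epsilon$. The rates lie in $[1/\kappa,1]$, and $\Sigma$ has condition number at most $\kappa\sqrt K\le K$.

For $j\le k$, the prompt of task $j$ is $v_j$ and its correct image direction is $V_\epsilon v_j$. This direction lies in block $j$, depends only on $\epsilon_j$, and is given by (3).

**Step 5: the errors.** Since $S\succ0$, spectral MMCL returns the direction $v_j$ for the prompt $v_j$. By (3), its angle to the correct direction is at least $\tau-O(\delta)$ for all $j\le k$. This proves (a).

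For (b), Lemma A.3 gives all $2^k$ instances the same law. The learner's answer to $v_j$ is then the same for every $\epsilon$. The two possible correct directions are at angle at least $2\tau-O(\delta)$. By the triangle inequality on the sphere, some choice of $\epsilon_j$ gives error at least $\tau/\pi-O(\delta)$. A zero answer has error $1/2$ and also meets this bound. Making this choice in each block proves (b). ∎

## Appendix D: Analysis for Finite Samples and the Two Data Models

### D.1 Proof of Theorem 5.1

The matrix $\hat S$ is a U-statistic with kernel $\frac12(x_I-x_I')(x_T-x_T')^\top$. The variance of an order-two U-statistic is at most $2/n$ times the second moment of its kernel. Applying this to each entry gives
$$\mathbb E\|\hat S-S\|_F^2\le\frac1{2n}\,\mathbb E\big[\|x_I-x_I'\|^2\|x_T-x_T'\|^2\big]\le\frac{8M^4}n .$$
So with probability at least $1-\eta$, we have $\varepsilon:=\|\hat S-S\|\le3M^2/\sqrt{n\eta}$.

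Write $C=UH$, and put $\Delta=\hat AD_T-D_IU$ and $Q=\hat A\hat S^\top\succeq0$. The matrix $Q\hat A$ is the rank-$p$ truncation of $\hat S$. Since $S$ has rank $l\le p$, Weyl's inequality gives $\|Q\hat A-S\|\le2\varepsilon$.

Using $SD_T=D_IUH$ and $S^\top D_IU=D_TH$, we find
$$Q\Delta+\Delta H=(Q\hat A-S)D_T-\hat A(\hat S-S)^\top D_IU=:R,\qquad\|R\|\le3\varepsilon .$$
Hence $\Delta=\int_0^\infty e^{-tQ}Re^{-tH}dt$, which has norm at most $3\varepsilon/\sigma_{\min}(C)$. ∎

### D.2 Proof of Theorem 5.2

The feature cross-covariance is
$$C=\begin{bmatrix}1+r_{\rm core}\sigma_{\rm core}^2&2p_{\rm spu}-1\\2p_{\rm spu}-1&1+r_{\rm spu}\sigma_{\rm spu}^2\end{bmatrix}.$$
It is symmetric, with positive trace $O(1)$ and determinant at least $r_{\rm core}$. So $\operatorname{pol}(C)=I$, and $\sigma_{\min}(C)$ is at least a constant times $r_{\rm core}$.

We may take $M=O(\log n)$. Apply Theorem 5.1 with $\eta\to0$ slowly enough. With probability $1-o(1)$, the vector $w=\hat AD_Te_1$ satisfies $\|w-D_Ie_1\|=o(1)$.

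The prediction is the sign of
$$x_I^\top w=z_1+z^\top(D_I^\top w-e_1)+\xi_I^\top w .$$
Within each group, the second term has second moment $o(1)$, and the third has variance at most $\sigma_\xi^2/d_I=o(1)$. Since $z_1\sim\mathcal N(y,\sigma_{\rm core}^2)$ has bounded density, the accuracy is $\Phi(1/\sigma_{\rm core})\pm o(1)$.

In the true distribution, $z_2$ is independent of $(y,z_1)$. So $\operatorname{sign}(z_1)$ is the Bayes rule even with access to $z$, and its accuracy is $\Phi(1/\sigma_{\rm core})$. ∎

### D.3 Proof of Theorem 5.3

Put $b=(m-1)\beta^2>0$. By sign symmetry, $C$ is block diagonal over the pairs $(j,j+m)$, and each block equals
$$\frac1m\begin{bmatrix}1+rb&r\alpha\\ \alpha&r\alpha^2(1+b)\end{bmatrix}.$$
Its trace and determinant are positive. By Lemma 3.2 and (1), the score of the prompt $(k',c')$ is a common positive multiple of $c'(z_{k'}+u\,z_{k'+m}/\alpha)$, where
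$$u=\alpha\tan\theta=\frac{\alpha^2(1-r)}{1+rb+r\alpha^2(1+b)}\ge0 .$$

Consider a test image of class $(k,c)$. The correct prompt scores at least $1-u$, and the prompt $(k,-c)$ scores at most $u-1$. Every other prompt scores at most $\beta(1+u)$. So all predictions are correct if $u<\frac{1-\beta}{1+\beta}$.

If $r=1$, then $u=0$ and this holds. Otherwise $u<\frac{1-r}{r(1+b)}$. This last quantity is at most $\frac{1-\beta}{1+\beta}$ exactly when $r\ge\frac{1+\beta}{2+(1-\beta)b}$. ∎
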